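# Exact and Noise-Robust Fixed-Time Consensus with Finitely Many Events for a Double-Integrator Model of Frequency Restoration and SoC Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Lu, Lai and Chai reduce frequency restoration and state-of-charge (SoC) balancing in an islanded ac microgrid to leader-following consensus of $n$ double integrators. They claim fixed-time convergence for an event-triggered fractional-power law. We show that this law is not finite-time convergent, and we obtain the intended conclusion with a new protocol that reads the same scalar measurement. Each agent runs a linear sampled law, recovers its own tracking error from the values of two matrix games, and removes that error in two steps. We assume a fixed network, a constant power mismatch, unconstrained inputs and a common cycle schedule.

On any digraph rooted at the leader, with constant bounded delays and clock offsets below one sampling period, noise-free data give exact consensus in fixed time with finitely many events. Given bounds on the size, the delays and the inverse of the normalized pinned Laplacian, the settling time and the noise gain can both be made polynomial in these bounds. On synchronous, delay-free, undirected networks with unit weights and $O(n)$ links, they are $O(n\log n)$ periods and $O(n^2\log^2 n)$. For this class and this measurement, both are worst-case optimal up to the logarithmic factors.

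## I. Introduction

Battery energy storage systems (BESSs) in an islanded microgrid must cover the power mismatch, so that the frequency returns to its nominal value. They must also equalize their SoC. Yu, Lu, Lai and Chai [1] cast both tasks as one tracking problem for double integrators, in which each agent feeds back a single weighted sum $\varphi_i$ of its disagreements with its neighbors. Their Theorem 1 asserts that, on an undirected graph and under spectral gain conditions, an event-triggered law settles in a time independent of the initial state.

Such fixed-time convergence [2] is known for second-order agents with continuously updated inputs [3], [4]. It is harder to obtain with finitely many updates. The sampling instants of [5] accumulate at the settling time, and common triggering rules for finite-time consensus can exhibit Zeno behavior [6]. A recent review [7] lists this conflict among the open issues, together with the dependence on network size and delay.

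Two known approaches are exact after finitely many steps. The first tunes time-varying gains to the Laplacian eigenvalues [8], which must then be known. In the second, an agent finds the kernel of a Hankel matrix of its own history and extrapolates the consensus value [9], [10]. This has been extended to delays [11] and, by Hu, Zhang, Xu, Hu and Ren [12], to high-order agents on digraphs. The last paper is the closest to ours. Kernel extrapolation is a form of the Shanks transformation [13] and is discontinuous in the data (Remark 1). We know of no earlier protocol that reads only $\varphi_i$, is exact on an unknown graph after finitely many updates, and amplifies measurement errors only polynomially.

Under the assumptions of Section II, the contributions are as follows.

1) Theorem 1 of [1] is false for every choice of gains (Proposition 1), so a different law is needed.

2) We give a globally Lipschitz sampled protocol that is exact on every rooted digraph, with constant delays and sub-period clock offsets. Without noise, the settling time and the total number of events are bounded independently of the initial state (Theorem 1). A variant needs no global information (Corollary 1).

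3) Given bounds on the network, the settling time and the noise gain are explicit and polynomial in those bounds. On sparse, synchronous, delay-free undirected networks with unit weights, both are optimal up to logarithmic factors (Theorem 2).

The main new device is to replace the Hankel kernel by the *value of the zero-sum game* whose payoff matrix is the Hankel matrix. Several ingredients are borrowed. Bounds on the $\ell^1$ norm of extrapolation weights are used in [14], and filters adapted to an unknown recurrence in [15]. Cancelling oscillatory modes by products of nonnegative filters is the idea of input shaping [16]. Lemma 2 is a discrete version of an estimate for strings [17], combined with the edge-doubling argument used for metric graphs [18].

Like the law in [1], our protocol reads only $\varphi_i$. If agents may relay arbitrary messages or compare individual neighbors, flooding and min-consensus (see, e.g., [19]) finish in a time proportional to the diameter. We claim no improvement in that setting.

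Section II gives the model. Section III contains the protocol and its analysis, Section IV two examples, and Section V the conclusion.

## II. Preliminaries

### A. Notation and Graph Theory

The agents are $1,\dots,n$, and node $0$ is the virtual leader. Agent $i$ gives weight $a_{ij}\ge0$ to node $j$, with $a_{ii}=0$. The weight $a_{i0}$ is the pinning gain. The pinned Laplacian $Q\in\mathbb R^{n\times n}$ has entries $Q_{ii}=\sum_{j=0}^n a_{ij}$ and $Q_{ij}=-a_{ij}$ for $j\ne i$.

**Assumption 1.** The weights are constant, and every agent is reachable from node $0$ along links of positive weight. Agent $i$ knows a number $d_i\ge Q_{ii}$.

Put $D=\operatorname{diag}(d_i)$ and $\bar Q=D^{-1}Q=I-S$. The matrix $S$ is nonnegative, has row sums at most one, and has spectral radius below one. Hence $\bar Q^{-1}=\sum_k S^k$ is nonnegative and $\|\bar Q^{-1}\|_\infty\ge1$.

For a positive definite matrix $G$, write $\|f\|_G^2=f^TGf$. We identify a vector $p$ with the polynomial $p(\zeta)=\sum_k p_k\zeta^k$. The coefficient norm $\|p\|_1$ is submultiplicative.

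### B. Dynamic Model and Control Objective

We adopt the reduced model of [1]. Let $\lambda_i$ be the ratio of the power reference of BESS $i$ to its rating. The synchronous frequency is nominal when every $\lambda_i$ equals $\lambda^*$, the mismatch divided by the total rating. With $s_i=\mathrm{SoC}_i$, $q_i=K^{\rm SoC}\lambda_i$ and $q_0=K^{\rm SoC}\lambda^*$, the model is

$$\dot s_i=q_i,\qquad \dot q_i=u_i,\qquad \dot s_0=q_0 .$$

As in the theorem of [1], the inputs are unconstrained and $q_0$ is constant. Steps in $q_0$ are treated in Section III-B. The errors $x_i=s_i-s_0$ and $v_i=q_i-q_0$ satisfy $\dot x=v$ and $\dot v=u$.

**Definition 1.** *Consensus holds from time $t_f$* if $x(t)=v(t)=0$ for all $t\ge t_f$.

### C. The Fractional-Power Law

In [1], $Q$ is symmetric, $\varphi=Q(\alpha x+\beta v)$, and the triggering rule enforces

$$\big|u_i+k_1\operatorname{sig}(\varphi_i)^{\gamma_1}+k_2\operatorname{sig}(\varphi_i)^{\gamma_2}+k_3\varphi_i\big|\le\rho|\varphi_i| . \tag{1}$$

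Here $\operatorname{sig}(a)^\gamma=|a|^\gamma\operatorname{sgn}a$, $0<\gamma_1<1<\gamma_2$, and all other constants are positive.

**Proposition 1.** For all such parameters there is a nonempty open set of initial states with the following property. Every solution that starts in this set and satisfies (1) almost everywhere has $x(t)\ne0$ and $v(t)\neq0$ at all times.

*Proof.* Put $\mu=\alpha/\beta$, $z=v+\mu x$, $X=\|x\|_Q$ and $Y=\|z\|_Q$. Then $\varphi=\beta Qz$, so (1) gives $z^TQu\le-c_1Y^{1+\gamma_1}+c_2Y^2$ with constants $c_1,c_2>0$. Since $\dot x=z-\mu x$ and $\dot z=\mu(z-\mu x)+u$, we have

$$|\dot X+\mu X|\le Y,\qquad \dot Y\le(\mu+c_2)Y+\mu^2X-c_1Y^{\gamma_1}$$

where $X>0$ and $Y>0$, respectively. On the region $\mu X/2\le Y\le\mu X$, $0<X<X_*$, the derivative of $Y-\mu X/2$ is therefore at most $c_3Y-c_1Y^{\gamma_1}$ for a constant $c_3$. Fix $X_*$ so small that this is negative.

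Start with $0<X<X_*$ and $Y<\mu X/2$. As long as $Y<\mu X$, we have $-2\mu X\le\dot X\le0$. Hence $X$ stays in $(0,X_*)$, and $Y-\mu X/2$ cannot become positive. It follows that $Y\le\mu X/2$ and $X(t)\ge X(0)e^{-2\mu t}$ at all times. Finally, $\|v\|_Q\ge\mu X-Y\ge\mu X/2>0$. ∎

The proof in [1] fails in its homogeneity step. It gives $x$ and $v$ equal weights and a nonzero degree, which is incompatible with $\dot x=v$.

### D. Sampling Model

Time is measured in sampling periods. This loses nothing, since for a period $h$ the substitution $(t,q,u)\to(t/h,hq,h^2u)$ preserves the model.

Agent $i$ acts at the instants $t_k^i=o_i+k$, with an offset $o_i\in[0,1)$. It holds the value $u_{i,k}$ on $[t_k^i,t_{k+1}^i)$, and its input is zero before $t^i_0$. Its only measurement is

$$\varphi_{i,k}=\frac1{d_i}\sum_{j=0}^n a_{ij}\big[\alpha(s_i-s_j)+\beta(q_i-q_j)\big](t_k^i-\tau_{ij}). \tag{2}$$

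The delays $\tau_{ij}$ are constant and lie in $[0,\ell-1]$, where $\ell\ge1$ is an integer. The protocol uses neither the offsets nor the individual delays. An *event* of agent $i$ is an instant at which its input changes.

## III. Main Results

### A. Distributed Fixed-Time Control

Fix an integer $M\ge2$ and a real number $B\ge1$. Let

$$\mathcal P=\Big\{p\in\mathbb R^{M+1}:\ \textstyle\sum_{k=0}^M p_k=1,\ \|p\|_1\le B\Big\}.$$

For $y=(y_0,\dots,y_{2M})$ define

$$\operatorname{val}(y)=\min_{p\in\mathcal P}\ \max_{p'\in\mathcal P}\ \sum_{k,l=0}^M p_k\,p'_l\,y_{k+l}. \tag{3}$$

For $B=1$, this is the value of the matrix game $(y_{k+l})$.

Put $K=3M$ and $T=K+2+\ell$. All agents repeat the following cycle of $T$ steps, with $k$ counted from the start of the cycle.

*Linear stage.* For $0\le k<K$, agent $i$ applies

$$u_{i,k}=-\varphi_{i,k}+e_{i,k}. \tag{4}$$

The term $e_{i,k}$ stands for measurement noise, quantization or a skipped update. The agent knows the input that it actually applies, and records

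$$y_{-1}=y_0=0,\qquad y_{k+1}=2y_k-y_{k-1}+u_{i,k}. \tag{5}$$

*Correction stage.* The agent computes

$$\hat b_1=\tfrac1M\operatorname{val}\big((y_{M+k}-y_k)_{k=0}^{2M}\big),\qquad \hat b_0=\operatorname{val}\big((y_{M+k}-(M+k)\hat b_1)_{k=0}^{2M}\big). \tag{6}$$

With $\hat w_k=y_k-\hat b_0-k\hat b_1$, it applies

$$u_{i,K}=\hat w_{K-1}-2\hat w_K,\qquad u_{i,K+1}=\hat w_K . \tag{7}$$

*Idle stage.* For $K+2\le k<T$, the input is zero.

The *residual* of a cycle is the vector $r$ with entries $r_i=|x_i(t^i_{K+2})|+|v_i(t^i_{K+2})|$. A *noise gain* is a constant that bounds $\|r\|$ in terms of $\max_k\|e_k\|$.

Two lemmas precede the main theorem.

**Lemma 1.** The map (3) has the following properties.

1. $\operatorname{val}(y+c\mathbf 1)=\operatorname{val}(y)+c$ for every real $c$.
2. $|\operatorname{val}(y)-\operatorname{val}(y')|\le B^2\|y-y'\|_\infty$.
3. If some $p^*\in\mathcal P$ satisfies $\sum_k p_k^*y_{k+l}=0$ for $l=0,\dots,M$, then $\operatorname{val}(y)=0$.

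*Proof.* The numbers $p_kp'_l$ sum to one, and their absolute values sum to at most $B^2$. This gives 1 and 2. In 3, the choice $p=p^*$ shows that $\operatorname{val}(y)\le0$. The payoff is symmetric in $p$ and $p'$, so the reply $p'=p^*$ shows that $\operatorname{val}(y)\ge0$. ∎

The filter $p^*$ will depend on the graph, but the agent never needs to find it.

When $Q$ is symmetric, regard the network as an undirected graph on $\{0,\dots,n\}$ in which a link of weight $a$ has resistance $1/a$. Let $R$ be an upper bound on the total resistance of some spanning tree, and let $\nu\ge\sum_i d_i$.

**Lemma 2.** If $Q$ is symmetric, the eigenvalues $\sigma_1\le\dots\le\sigma_n$ of $\bar Q$ satisfy $\sigma_j\ge j^2/(4\nu R)$.

*Proof.* Walk around the tree from node $0$, crossing each link twice, and give each link a length equal to its resistance. Number the agents in order of first visit. Let $L_i\le2R$ be the length walked at that visit, with $L_0=0$.

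Given $f\in\mathbb R^n$, put $f_0=0$ and let $F$ be the piecewise linear interpolant of $f$ along the walk. Then $\int (F')^2\le2f^TQf$.

The numbers $L_i/(2R)+(d_1+\dots+d_i)/\nu$ increase with $i$ and lie in $[0,2]$. Cutting $[0,2]$ into $j$ equal intervals splits the nodes into at most $j$ consecutive groups. Require $f$ to vanish at the first node of each group. This imposes at most $j-1$ constraints, because the first group begins with node $0$.

For a group $\{i',\dots,i''\}$, put $L=L_{i''}-L_{i'}$ and $d=d_{i'+1}+\dots+d_{i''}$. Then $L/(2R)+d/\nu\le2/j$, so $Ld\le2\nu R/j^2$. By the Cauchy–Schwarz inequality,

$$\sum_{i=i'+1}^{i''}d_if_i^2\le Ld\int_{L_{i'}}^{L_{i''}}(F')^2 .$$

Summing over the groups gives $f^TDf\le(4\nu R/j^2)\,f^TQf$. The Courant–Fischer theorem completes the proof. ∎

**Theorem 1.** Let Assumption 1 hold and put $N=(\ell+2)n$. In each of the three cases below, protocol (4)–(7) has two properties.

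- If $e\equiv0$, consensus holds from time $3M+3$ for every initial state. Each agent has at most $3M+3$ events in total, at least one period apart.
- For arbitrary $e$, the residual of every cycle obeys the stated bound, whatever the state at the start of that cycle.

**(a) Arbitrary gains.** Let $\alpha,\beta>0$, $M\ge N$ and $B\ge B_0$, where $B_0$ is a finite constant determined by the data in (2), the offsets and $\ell$. Then $\|r\|_\infty\le C\max_k\|e_k\|_\infty$, with $C$ independent of the state and of $e$.

**(b) Digraphs, with polynomial bounds.** Let $H\ge\|\bar Q^{-1}\|_\infty$, and choose

$$\beta=\frac1{120H\ell},\qquad \mu=\frac{\beta}{12H},\qquad \alpha=\mu\beta,\qquad B=2,\qquad M\ge N\Big\lceil\frac4\mu\ln(4N)\Big\rceil .$$

Then

$$\|r\|_\infty\le 13824\,\frac H\alpha\,\max_k\|e_k\|_\infty .$$

With these gains, case (a) also holds with $B_0=(10/\mu)^N$.

**(c) Undirected graphs, with near-optimal bounds.** Let $Q$ be symmetric, let all offsets and delays be zero, and let $\ell=1$. Choose

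$$\alpha=1,\qquad\beta=\tfrac12,\qquad B=1,\qquad M\ge2n+2\pi\sqrt{\nu R}\,(1+\ln n).$$

Then

$$\|r\|_D\le64M^2\max_k\|e_k\|_D .$$

*Proof.* Steps 1 and 2 reduce the theorem to finding one annihilating filter. Steps 3, 4 and 5 construct it in the three cases.

*Step 1: The linear stage is time-invariant.* Put

$$w_{i,k}=x_i(t_k^i)+\tfrac12v_i(t_k^i),\qquad w_{i,-1}=w_{i,0}-v_i(t_0^i).$$

Integration over one period gives

$$w_{i,k+1}=2w_{i,k}-w_{i,k-1}+u_{i,k},\qquad v_i(t_k^i)=w_{i,k}-w_{i,k-1},\qquad x_i(t_k^i)=\tfrac12(w_{i,k}+w_{i,k-1}). \tag{8}$$

Let $Z_k=(x(k),v(k),u_{k-1},\dots,u_{k-\ell})\in\mathbb R^N$. This vector determines the trajectory of each agent $i$ on $[k-\ell+1,t_k^i]$.

Evaluate (4) in order of increasing offset. Each $u_{i,k}$ is then a linear function of $Z_k$ and $e_k$, with coefficients independent of $k$. Thus there are constant matrices with

$$Z_{k+1}=AZ_k+A'e_k\quad(0\le k<K),\qquad w_{i,k}=\Gamma_iZ_k\quad(0\le k\le K).$$

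Write $w_{i,k}=\bar w_{i,k}+\tilde w_{i,k}$. Here $\bar w_{i,k}=\Gamma_iA^kZ_0$ is the free response, and $\tilde w$ is the response to $e$ from $Z_0=0$. Put $E_i=\max_{0\le k\le K}|\tilde w_{i,k}|$.

*Step 2: One annihilating filter suffices.* Suppose that some $p^*\in\mathcal P$ satisfies

$$\sum_{k=0}^M p_k^*\,\bar w_{i,k+l}=0\qquad\text{for all }i,\ l\ge0\text{ and }Z_0. \tag{9}$$

We show that

$$r_i\le8B^4E_i. \tag{10}$$

Drop the index $i$. Comparing (5) with (8) gives $y_k=w_k+b_0+kb_1$, where $b_0=-w_0$ and $b_1=-v(t_0)$.

Put $\eta=\hat b_1-b_1$. By Lemma 1(1), $M\eta=\operatorname{val}((w_{M+k}-w_k)_k)$. The free part of this sequence has value zero, by (9) and Lemma 1(3). Lemma 1(2) therefore gives $|\eta|\le2B^2E/M$.

Continue (5) for two more steps. The sequence $\hat w$ obeys the same recursion, so (7) gives $\hat w_{K+1}=\hat w_{K+2}=0$. Since $w_k-\hat w_k=\hat b_0-b_0+k\eta$, (8) and Lemma 1(1) yield $v(t_{K+2})=\eta$ and

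$$x(t_{K+2})=\hat b_0-b_0+(K+\tfrac32)\eta=\operatorname{val}\Big(\big(w_{M+k}+(2M+\tfrac32-k)\eta\big)_{k=0}^{2M}\Big).$$

Applying Lemma 1(3) and 1(2) again, and using $M\ge2$, we obtain

$$|x(t_{K+2})|\le B^2\big(E+(2M+\tfrac32)|\eta|\big)\le\tfrac{13}2B^4E .$$

Together with $|\eta|\le B^2E$, this proves (10).

If $e\equiv0$, then $r=0$. Every agent is thus at zero error before time $K+3$, and the idle stage gives $Z_T=0$. All later measurements, records and inputs vanish. Events can occur only at the indices $0,\dots,K+2$ of the first cycle. It remains to verify (9) and bound $E$.

*Step 3: Case (a).* We claim that $1$ is not an eigenvalue of $A$. If $AZ=Z$, the corresponding solution has constant inputs. Then $v(k+1)=v(k)$ forces $u=0$, and $x(k+1)=x(k)$ forces $v=0$. Now (4) reads $\alpha\bar Qx=0$, so $Z=0$.

Hence $p^*(\zeta)=\det(\zeta I-A)/\det(I-A)$ is well defined and has degree $N$. It satisfies $p^*(1)=1$, and (9) holds by the Cayley–Hamilton theorem. Take $B_0=\|p^*\|_1$. The constant $C$ exists by (10), because $\tilde w$ is linear in $e$ over a finite horizon.

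*Step 4: Case (b).* We first estimate the linear law (4) by a Razumikhin-type argument. Put $\chi=\mu x$ and $z=\chi+v$. Then $\alpha x+\beta v=\beta z$ and

$$\dot\chi=\mu(z-\chi),\qquad\dot z=\mu(z-\chi)+u.$$

Let $f=\mathbf 1+H^{-1}\bar Q^{-1}\mathbf 1$. Then $1\le f_i\le2$. Since $\bar Q\mathbf 1\ge0$, we also have $\bar Qf\ge f/(2H)$ entrywise. For a constant $c>0$, define

$$W(t)=\max_i\max\Big\{\frac{|z_i|}{f_i},\frac{|\chi_i|}{2f_i}\Big\},\qquad \psi(t)=ce^{-\mu t/4}+\frac{2\epsilon}\mu .$$

Suppose that (4) is used at all instants from an integer time $t_0$ on, with $|e_{i,k}|\le\epsilon$. Suppose also that $W<\psi$ on $[t_0,t_0+2\ell]$. We claim that $W<\psi$ at all later times.

Otherwise, let $t$ be the first time with $W(t)=\psi(t)$, and write $\psi$ for $\psi(t)$. On $[t-2\ell,t]$ we have $W\le e^{\mu\ell/2}\psi\le\bar W:=\frac32\psi$. A held input uses data that are at most $\ell$ periods old. Hence, on $[t-\ell,t]$,

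$$|u_i|\le4\beta\bar W+\epsilon,\qquad|\dot z_i|\le6\mu\bar W+4\beta\bar W+\epsilon\le5\beta\bar W+\epsilon.$$

Using $10\beta^2\ell=\mu$, $2\beta\ell\le1$ and $2\epsilon\le\mu\psi$, we get

$$|u_i(t^-)+\beta(\bar Qz(t))_i|\le2\beta\ell(5\beta\bar W+\epsilon)+\epsilon\le\tfrac52\mu\psi .$$

Up to a change of sign, one of two things happens at time $t$.

- If $z_i=\psi f_i$ for some $i$, then $(\bar Qz)_i\ge\psi(\bar Qf)_i\ge\psi f_i/(2H)$. Since $\beta/(2H)=6\mu$, it follows that $\dot z_i(t^-)/f_i\le(3-6+\frac52)\mu\psi=-\mu\psi/2$.
- If $\chi_i=2\psi f_i$ for some $i$, then $\dot\chi_i/(2f_i)\le-\mu\psi/2$.

At a first contact, this left derivative must be at least $\dot\psi\ge-\mu\psi/4$. The contradiction proves the claim.

Take $\epsilon=0$ and $c$ large. Every solution of $Z_{k+1}=AZ_k$ is then $O(e^{-\mu k/4})$, so the eigenvalues $\zeta_1,\dots,\zeta_N$ of $A$ satisfy $|\zeta_j|\le e^{-\mu/4}$. This gives

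$$B_0\le\Big(\frac{2}{1-e^{-\mu/4}}\Big)^N\le\Big(\frac{10}\mu\Big)^N .$$

Next let $m=\lceil4\mu^{-1}\ln(4N)\rceil$, so that $|\zeta_j|^m\le1/(4N)$. Put

$$p^*(\zeta)=\prod_{j=1}^N\frac{\zeta^m-\zeta_j^m}{1-\zeta_j^m}.$$

This real polynomial has degree $Nm\le M$ and satisfies $p^*(1)=1$ and $p^*(A)=0$. Moreover,

$$\|p^*\|_1\le\Big(1+\frac2{4N-1}\Big)^N\le e^{2/3}<2 .$$

Thus (9) holds.

To bound $E$, extend the response to $e$ by zero to negative times. Apply the claim with $t_0=-2\ell$ and let $c\downarrow0$. This gives $W\le2\epsilon/\mu$, and hence $|x_i|\le8\epsilon/\mu^2$ and $|v_i|\le12\epsilon/\mu$. Since $\alpha=12H\mu^2$, we obtain $E_i\le9\epsilon/\mu^2=108H\epsilon/\alpha$. Now (10) with $B=2$ gives the stated bound.

*Step 5: Case (c).* Here $\varphi_k=\bar Qw_k$, so (8) becomes the discrete wave equation

$$w_{k+1}=(2I-\bar Q)w_k-w_{k-1}+e_k .$$

The matrix $\bar Q$ is self-adjoint for the inner product defined by $D$, and its eigenvalues lie in $(0,2)$. Write $2-\sigma_j=2\cos\theta_j$ with $0<\theta_j<\pi/2$. By Lemma 2,

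$$\theta_j\ge\sqrt{\sigma_j}\ge\frac{j}{2\sqrt{\nu R}} .$$

The free response is a linear combination of the sequences $e^{\pm\mathrm ik\theta_j}$.

Let $m_j=\lceil\pi/(2\theta_j)\rceil$. Then $\pi/2\le m_j\theta_j\le\pi$, so $\cos(m_j\theta_j)\le0$. Therefore

$$p^*(\zeta)=\prod_{j=1}^n\frac{\zeta^{2m_j}-2\cos(m_j\theta_j)\,\zeta^{m_j}+1}{2-2\cos(m_j\theta_j)} \tag{11}$$

has nonnegative coefficients that sum to one. It vanishes at every $e^{\pm\mathrm i\theta_j}$, and its degree is

$$\sum_j2m_j\le2n+\pi\sum_j\frac1{\theta_j}\le2n+2\pi\sqrt{\nu R}\,(1+\ln n)\le M.$$

Thus (9) holds with $B=1$.

The impulse response of mode $j$ is $\sin((k+1)\theta_j)/\sin\theta_j$. Its increments equal $\cos((k+\frac12)\theta_j)/\cos(\theta_j/2)$, which is at most $\sqrt2$ in modulus. With $\epsilon=\max_k\|e_k\|_D$, it follows that $\|\tilde w_k-\tilde w_{k-1}\|_D\le\sqrt2\,k\epsilon$.

Since $E_i\le\sum_{k=1}^K|\tilde w_{i,k}-\tilde w_{i,k-1}|$, the triangle inequality gives

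$$\|E\|_D\le\frac{K(K+1)}{\sqrt2}\,\epsilon\le8M^2\epsilon .$$

Now (10) completes the proof. ∎

**Remark 1.** An extrapolation rule that is exact for every constant-plus-exponential sequence maps $(1-\vartheta^k)_{k=0}^{2M}$ to $1$ for each $0<\vartheta<1$. It also maps the zero sequence to $0$. The two sequences differ by at most $2M(1-\vartheta)$, so the rule is discontinuous at consensus itself. By Lemma 1, the inputs (4)–(7) are instead globally Lipschitz functions of the measured samples.

**Remark 2.** Upper bounds on $n$ suffice throughout. With the smallest permitted $M$, the settling times are as follows.

| Case | Settling time in periods | Noise gain |
|---|---|---|
| (a) | $3(\ell+2)n+3$ | finite |
| (b) | $O(n\ell^2H^2\log(2n\ell))$ | $O(H/\alpha)=O(H^4\ell^2)$ |
| (c), unit weights, $d_i=Q_{ii}$, $\Lambda$ links | $O(\sqrt{n\Lambda}\,\log 2n)$ | $O(n\Lambda\log^2 2n)$ |

The last row counts pinning links and uses $\nu=2\Lambda$ and $R=n$. The constants have not been optimized.

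### B. Event Interval Analysis

Events lie on each agent's sampling grid. Zeno behavior is therefore excluded on the whole time axis, including at the settling time. Without delays, any settling time $T_f$ can be prescribed by taking the period $h=T_f/(3M+3)$.

Suppose that $q_0$ jumps at an unknown time $t^*$ and then stays constant. Steps 1 and 2 apply to the first cycle that starts at or after $t^*+\ell-1$. If $e\equiv0$, consensus therefore holds again from time $t^*+2T$, with no need to detect the jump.

The network bounds can also be dispensed with.

**Corollary 1.** Let Assumption 1 hold, let $e\equiv0$, and let $\alpha,\beta>0$ be arbitrary. In cycle $c=1,2,\dots$, use $M=B=2^c$ and $2^c$ idle steps. For any offsets in $[0,1)$ and any constant delays, consensus is reached after finitely many events. The settling time and the number of events are bounded independently of the initial state.

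*Proof.* Once $2^c\ge\max\{N,B_0,\ell\}$, Steps 1–3 apply to cycle $c$, whatever happened earlier. That cycle ends at zero error, and all later inputs vanish. The threshold on $c$ does not involve the initial state. ∎

### C. Limits on Further Improvement

The second part of the next theorem uses the resisting-oracle method of [20].

**Theorem 2.** Consider deterministic controllers. In parts 1 and 2, sampling is synchronous and there are no delays.

1. On the path $0-1-\dots-n$, suppose that information crosses at most one link per sampling instant. Then consensus cannot hold from time $n-1$ for all initial states.
2. Let $\mathcal U$ be a nonempty set of pinned Laplacians that is open in the space of symmetric matrices. Suppose that a controller, possibly centralized, reads only $Qx$ and $Qv$ at integer times and holds its input in between. Then consensus cannot hold from time $n-1$ for all $Q\in\mathcal U$ and all initial states.
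3. A controller that reads only $\varphi_{i,k}-e_{i,k}$ has noise gain at least $\|\bar Q^{-1}\|/\alpha$, in either of the norms $\|\cdot\|_\infty$ and $\|\cdot\|_D$.

*Proof.* 1) Compare two runs that differ only in $q_0$. By induction on $k$, the agents $i>k$ behave identically in both runs up to time $k$. Agent $n$ therefore cannot match both leaders at time $n-1$.

2) Take $v(0)=0$ and put $U_k=\operatorname{span}(u_0,\dots,u_{k-1})$. The data up to time $k$, and hence $u_0,\dots,u_k$, are determined by $Qx(0)$ and the restriction of $Q$ to $U_k$. We show by induction that for each $k\le n-1$ some instance has $x(0)\notin U_k$. This suffices, since $x(k)\in x(0)+U_k$.

The case $k=0$ is clear. Let $k+1\le n-1$, and suppose that an instance has $x(0)\notin U_k$ but $x(0)\in U_{k+1}$. Since $Q$ is positive definite, $U_k+Q^{-1}U_k^\perp=\mathbb R^n$. As $U_{k+1}\ne\mathbb R^n$, there is an arbitrarily small $\xi\notin U_{k+1}$ with $b:=-Q\xi\in U_k^\perp$.

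Let $g$ be the orthogonal projection of $x(0)+\xi$ onto $U_k^\perp$. It stays bounded away from zero as $\xi\to0$. Put

$$\Delta=\frac{bg^T+gb^T}{g^Tg}-\frac{(b^Tg)\,gg^T}{(g^Tg)^2}.$$

This matrix is symmetric and small, vanishes on $U_k$, and maps $x(0)+\xi$ to $b$. Thus $Q+\Delta\in\mathcal U$ and $(Q+\Delta)(x(0)+\xi)=Qx(0)$. The new instance produces the same $U_{k+1}$, and its initial error $x(0)+\xi$ lies outside that subspace.

3) Choose $e$ with $\|\bar Q^{-1}e\|=\|\bar Q^{-1}\|\,\|e\|$, and put $\bar x=\bar Q^{-1}e/\alpha$. Consider the two runs with $x(0)=\pm\bar x$, $v(0)=0$ and constant errors $\pm e$. They produce the same readings, hence the same inputs. Their SoC errors differ by $2\bar x$ forever, so one of the two residuals has norm at least $\|\bar x\|$. ∎

Part 3 shows that, with $H=\|\bar Q^{-1}\|_\infty$, the gain in Theorem 1(b) is optimal up to an absolute constant for the measurement used there.

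For case (c), take unit weights and $d_i=Q_{ii}$. Join the leader by a path of $l=\lceil n/2\rceil$ links to any connected graph on the nodes $l,\dots,n$. Those nodes carry at least half of $\nu=\sum_i d_i$. The vector $f_i=\min(i,l)$ has $f^TQf=l$ and $f^TDf\ge l^2\nu/2$, so

$$\|\bar Q^{-1}\|_D\ge n\nu/4 .$$

On these graphs the gain in case (c) is within a factor $O(\log^2n)$ of optimal. The path is one of them. Hence, over unit-weight networks with $O(n)$ links, case (c) is within $O(\log n)$ of the best worst-case settling time and, simultaneously, within $O(\log^2 n)$ of the best worst-case noise gain. Part 2 shows that $n$ periods are needed even when every agent is pinned, if the weights are uncertain.

**Remark 3.** Lipschitz continuity cannot be improved to differentiability. Suppose that the inputs are functions of the synchronous samples so far, and that these functions vanish and are differentiable at the origin. Multiply all weights by $c$ and keep the controller. For $v(0)=0$, the Jacobian of $x(0)\mapsto x(k)$ at the origin is a polynomial in $c$ that equals $I$ at $c=0$. Exact consensus at time $k$ is therefore possible for only finitely many $c$.

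### D. Control Algorithm Implementation

The inner maximum in (3) is explicit, and $\operatorname{val}(y)$ is the optimal value of the linear program

$$\min\ \frac{B+1}2\,\overline c-\frac{B-1}2\,\underline c\qquad\text{subject to}\quad p\in\mathcal P,\quad\underline c\le\sum_kp_ky_{k+l}\le\overline c\quad(0\le l\le M).$$

Each agent stores $O(M)$ numbers and solves two such programs per cycle. Our analysis neglects the time and rounding error of this computation.

As in [1], neighbors can extrapolate an agent's state between its events. After initialization, the agent therefore needs to transmit $(s_i,q_i,u_i)$ only at events.

An agent may also skip an update in the linear stage whenever the new value is within $\delta$ of the held one. This adds at most $\delta$ to $|e_{i,k}|$, and the residual bounds of Theorem 1 apply. Exact consensus is claimed only for $\delta=0$.

## IV. Examples

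The following examples were computed by hand. No inverter-level simulation was performed.

*Case 1: One BESS.* Let $n=1$ and $d_1=a_{10}$, with the gains of case (c). Then $w_{k+1}=w_k-w_{k-1}$, which $(1+\zeta^3)/2$ annihilates. By Step 2, $M=3$ suffices.

For $x(0)=1$ and $v(0)=0$,

$$(w_0,\dots,w_9)=(1,0,-1,-1,0,1,1,0,-1,-1),\qquad y_k=w_k-1 .$$

Equation (6) returns $\hat b_1=0$ and $\hat b_0=-1$. Then (7) gives $u_9=1$ and $u_{10}=-1$. The state moves from $(-1,0)$ through $(-\frac12,1)$ to $(0,0)$.

*Case 2: A ring of five BESSs.* Take the communication topology tested in [1], with unit weights, $d_i=Q_{ii}$, and one agent pinned with gain one. Then $\nu=11$ and $R=5$. Theorem 1(c) allows $M=132$, which gives consensus within $399$ periods. The same parameters work for every undirected network of at most five agents that meets these two bounds.

For the ring itself, the eigenvalues of $\bar Q$ are approximately $0.066$, $0.691$, $0.742$, $1.692$ and $1.809$. The exponents in (11) are $7,2,2,2,2$. Thus $M=30$ already suffices, and consensus holds within $93$ periods.

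## V. Conclusion

The fractional-power law of [1] does not converge in finite time. For the same reduced model and the same scalar measurement, a cyclic protocol based on a matrix game gives exact fixed-time consensus with finitely many events, on every fixed rooted digraph and for noise-free data. Given network bounds, its settling time and noise gain are polynomial in those bounds. On sparse, synchronous, delay-free undirected networks with unit weights, both are optimal up to logarithmic factors.

The protocol needs memory and a common cycle schedule, which the law of [1] does not. Power and SoC limits during the transient, switching graphs, and the removal of the logarithmic factors remain open.
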